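# Distribution-free concentration for the log-likelihood function of Bernoulli variables with Markov dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-likelihood of independent Bernoulli variables obeys a Bernstein inequality whose constants do not involve the parameters. We determine what remains of this property when the variables form a Markov random field on a connected graph $G$ with $n$ vertices. The answer depends on the number $N(G)$ of connected vertex sets. Whatever the parameters, the variance of the log-likelihood is at most $\frac14\log^2N(G)+O(n)$, and deviations beyond $\log N(G)$ satisfy a Bernstein inequality with variance factor $16n$. The variance bound is sharp up to the $O(n)$ term on chordal graphs, and up to an absolute factor on every connected graph, even for Ising models. For first-order Markov chains with two states, the variance is at most $4n$, with no stationarity or mixing assumption. For chains with three states, or of second order, its worst case is of order $n^2$.

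**Keywords:** Bernstein's inequality; Log-likelihood function; Varentropy; Markov chain; Markov random field; Ising model

## 1 Introduction

Fluctuations of the log-likelihood govern the rate in the asymptotic equipartition property (AEP) and the second-order cost of lossless compression [5]. Let $X$ be a vector of $n$ Bernoulli variables with joint mass function $\mu$, and put $L_n=\mu(X)$. For independent variables, Zhao [14, 15] found tail bounds that are distribution-free, that is, uniform in the parameters. Ren [10] obtained the optimal sub-gamma constants, which give

$$\mathbb P\big(|\log L_n-\mathbb E\log L_n|\ge n\epsilon\big)\le2\exp\left(-\frac{n\epsilon^2}{2(\gamma_0+\epsilon)}\right).\tag{1}$$

Here $\gamma_0=\max_p p(1-p)\log^2\frac p{1-p}\approx0.439$, and $\gamma_0n$ is the largest possible variance of $\log L_n$.

Binary data are often modeled by Markov chains or graphical models. For which dependence structures does a distribution-free inequality survive? Asymptotic normality of $\log L_n$ is known for a fixed ergodic chain [5], and concentration is known for classes of Gibbs measures [3], but the constants there depend on the law. Uniformity in the law leaves no mixing rate and no Lipschitz constant to work with.

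The available uniform bound ignores the structure. By Reeb and Wolf [9], the largest variance of the log-likelihood over laws on $d$ points is $\frac14\log^2d+O(1)$, and here $d=2^n$. For a Gibbs law this variance is the heat capacity, and Abiuso et al. [1] constructed particular Ising networks, including a star, on which it grows like $n^2$. To our knowledge, its maximal order on a general prescribed graph has not been determined.

Let $G=(V,E)$ be a connected graph with $n$ vertices. For $A\subseteq V$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$, and let $A^+=A\cup\partial A$. We call $X\in\{0,1\}^V$ a *Markov field* on $G$ if, for every $A$, the vectors $X_A$ and $X_{V\setminus A^+}$ are conditionally independent given $X_{\partial A}$. This holds whenever $\mu$ is a product of nonnegative functions, each depending on the coordinates in one clique [7]. Examples are Markov chains, for which $G$ is a path, and the *Ising models*

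$$\mu(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),\qquad J_{uv},h_v\in\mathbb R.$$

Let $N(G)$ be the number of subsets of $V$ that induce a connected subgraph, counting the empty set. We prove that every Markov field on $G$ satisfies

$$\operatorname{Var}(\log L_n)\le\tfrac14\log^2N(G)+O(n).$$

Thus, up to a term of the size already present under independence, the number of configurations in the Reeb–Wolf bound can be replaced by the number of connected sets. The supremum of the variance equals the right side when $G$ is chordal, which covers trees and Markov chains of every order. For every connected $G$, it is of order $n+\log^2N(G)$.

Section 2 proves Bernstein-type inequalities for Markov fields and chains. Section 3 contains the variance bound, the matching lower bounds, and a criterion for a uniform AEP. Larger alphabets are treated in Sect. 4 and examples in Sect. 5. Section 6 discusses what remains open.

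*Notation:* Logarithms are natural, and $0\log0=0\log^20=0$. Write $Y=\log L_n-\mathbb E\log L_n$ and $\Lambda=\log N(G)$. The suprema of $\operatorname{Var}(Y)$ over Markov fields and over Ising models on $G$ are $\mathcal V(G)$ and $\mathcal V_{\rm Is}(G)$. The marginal of $\mu$ on $A$ is $\mu_A$, and $x^A$ is $x$ with its coordinates in $A$ flipped. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## 2 Bernstein's inequality

This section compares $X$ with an independent copy and then applies the Chernoff method.

**Theorem 1** *Let $X\in\{0,1\}^V$ be a Markov field on a connected graph $G$. Then*

$$\mathbb Ee^{\lambda Y}\le N(G)^{|\lambda|}e^{8n\lambda^2}\qquad\text{for }|\lambda|\le1,\tag{2}$$

*and, for all $\epsilon>0$,*

$$\mathbb P\big(|Y|\ge\log N(G)+n\epsilon\big)\le2\exp\left(-\frac{n\epsilon^2}{2(16+\epsilon)}\right).\tag{3}$$

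Let $X'$ be an independent copy of $X$, with centered log-likelihood $Y'$, and set $D=Y'-Y$. The *clusters* are the components of the subgraph induced by $\{v:X_v\ne X'_v\}$. A *swap* exchanges the values of $X$ and $X'$ on one cluster. Invariance under swaps is the basis of van den Berg's disagreement method [13]; see also [11].

Let $\mathcal G$ be the $\sigma$-field generated by the orbit of $(X,X')$ under swaps. For a cluster $C$, put

$$\delta_C=\log\frac{\mu(X^C)}{\mu(X)}.$$

Let $t_1\ge\dots\ge t_n$ be the numbers $|\delta_C|$, padded with zeros. For $S\subseteq V$, let $E_S$ be the event that $S$ is a union of clusters.

**Lemma 1** *The clusters, the numbers $|\delta_C|$, and $Y+Y'$ are $\mathcal G$-measurable. Given $\mathcal G$, the variable $D$ is distributed as $\sum_j\pm t_j$ with independent fair signs. Moreover, for every $S\subseteq V$,*

$$\mathbb E\Big[\mathbf 1_{E_S}\prod_{\text{clusters }C\subseteq S}\cosh\delta_C\Big]\le1.\tag{4}$$

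*Proof* The Markov property says that $\mu(x)\mu_{\partial A}(x)=\mu_{A^+}(x)\mu_{V\setminus A}(x)$. Hence $\mu(y)/\mu(x)=\mu_{A^+}(y)/\mu_{A^+}(x)$ whenever $\mu(x)>0$ and $y=x$ outside $A$. If $C$ is a cluster, then $X^C=X'$ and $(X')^C=X$ on $C^+$. Therefore

$$\frac{\mu(X^C)}{\mu(X)}=\frac{\mu_{C^+}(X')}{\mu_{C^+}(X)}=\frac{\mu(X')}{\mu((X')^C)}.$$

A swap thus preserves $\mu(X)\mu(X')$, and the pair is conditionally uniform on its orbit. No other cluster meets $C^+$, so a swap at $C$ reverses the sign of $\delta_C$ and swaps elsewhere leave it unchanged. Flipping clusters one at a time gives

$$\frac{\mu(X^S)}{\mu(X)}=\exp\Big(\sum_{C\subseteq S}\delta_C\Big)\quad\text{on }E_S.$$

In particular, $D=\sum_C\delta_C$. This proves the first two assertions. By conditioning on $\mathcal G$, the left side of (4) equals $\mathbb E[\mathbf 1_{E_S}\mu(X^S)/\mu(X)]$, which is at most $\sum_x\mu(x^S)=1$. □

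For $k\ge1$, let $\mathcal S_k$ be the family of vertex sets that induce exactly $k$ components, and let $N_k=|\mathcal S_k|$. Thus $N(G)=1+N_1$. The next lemma improves on the obvious bound $N_1^k$ by using the factor $N_1$ only once.

**Lemma 2** *For $1\le k\le n$, we have $N_k\le N_1(en/k)^{2k}$.*

*Proof* Fix a spanning tree with root $r$, and let $S\in\mathcal S_k$. In each component $C$ of $S$ that does not contain $r$, choose a vertex $v_C$ of least depth. Its parent is outside $S$. Starting at this parent, follow the tree toward $r$ for as long as the vertices stay outside $S$, and call the resulting path $P_C$. Its last vertex is $r$ or has its parent in $S$. In the latter case, that parent has smaller depth than $v_C$.

Put $P=\bigcup_CP_C$. By induction on depth, $S\cup P$ is connected and contains $r$. Let $U$ and $U'$ be the sets of first and last vertices of the paths $P_C$. Each path is recovered by moving toward $r$ from a vertex of $U$ until the first visit to $U'$. Hence $(S\cup P,U,U')$ determines $P$, and therefore $S$. Both $U$ and $U'$ have at most $k$ elements, and there are at most $(en/k)^k$ such sets. □

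We also split a vector into a part bounded in $\ell^1$ and a part bounded in $\ell^2$, a standard device for sums of random signs [8].

**Lemma 3** *Let $s,a\in\mathbb R^m$ be nonnegative and nonincreasing, and let $\beta\ge0$. Suppose that $\sum_{j\le k}s_j\le\beta+\sum_{j\le k}a_j$ for all $k\le m$. Then $s=b+w$ with $b,w\ge0$, $\|b\|_1\le\beta$, and $\|w\|_2\le\|a\|_2$.*

*Proof* If $\|s\|_1\le\beta$, take $b=s$. Otherwise choose $\tau\in(0,s_1]$ with $\sum_j(s_j-\tau)_+=\beta$, and put $b_j=(s_j-\tau)_+$ and $w_j=\min(s_j,\tau)$. Let $K$ be the number of indices with $s_j\ge\tau$. For $k\ge K$, the hypothesis gives $\sum_{j\le k}w_j\le\sum_{j\le k}a_j$. The same holds for $k<K$, because

$$k\tau\le\frac kK\sum_{j\le K}a_j\le\sum_{j\le k}a_j.$$

Since $w$ is nonnegative and nonincreasing, summation by parts yields $\|w\|_2^2\le\sum_jw_ja_j\le\|w\|_2\|a\|_2$. □

*Proof of Theorem 1* Suppose that $M>0$ and $\kappa\ge1$ satisfy

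$$4^kN_k\le M(e\kappa n/k)^{2k},\qquad1\le k\le n.\tag{5}$$

By Lemma 2, we may take $M=N_1$ and $\kappa=2$. Define

$$W=\sum_{k\ge1:\,N_k>0}\frac1{2^kN_k}\sum_{S\in\mathcal S_k}\mathbf 1_{E_S}\prod_{C\subseteq S}\cosh\delta_C,\qquad B=\log(1+MW).$$

By (4), $\mathbb EW\le1$, so $\mathbb Ee^B\le1+M$. If there are at least $k$ clusters, keep only the term of $W$ given by the $k$ clusters with the largest $|\delta_C|$. Since $\cosh t\ge e^t/2$, we obtain

$$e^{t_1+\dots+t_k}\le4^kN_kW.\tag{6}$$

Put $a_j=\int_{j-1}^j2\log(\kappa n/x)\,dx$ for $1\le j\le n$. These numbers are nonnegative and nonincreasing, and $\sum_{j\le k}a_j=2k\log(e\kappa n/k)$. By (5) and (6),

$$\sum_{j\le k}t_j\le B+\sum_{j\le k}a_j,\qquad1\le k\le n.\tag{7}$$

This remains true when $k$ exceeds the number of clusters, since the additional $t_j$ vanish and $B\ge0$. Jensen's inequality gives

$$\|a\|_2^2\le\int_0^n4\log^2(\kappa n/x)\,dx=\nu n,\qquad\nu=4\big[(1+\log\kappa)^2+1\big].$$

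Split $t=b+w$ by Lemma 3 with $\beta=B$. For $x,y\ge0$, we have $\cosh(x+y)\le e^{x+y^2/2}$. Hence

$$\mathbb E[e^{\lambda D}\mid\mathcal G]=\prod_j\cosh(\lambda t_j)\le e^{|\lambda|B+\nu n\lambda^2/2}.$$

Two further applications of Jensen's inequality show that

$$\mathbb Ee^{\lambda Y}\le\mathbb Ee^{\lambda D}\le(1+M)^{|\lambda|}e^{\nu n\lambda^2/2},\qquad|\lambda|\le1.\tag{8}$$

For $M=N_1$ and $\kappa=2$, we have $\nu<16$, which proves (2). Markov's inequality with $\lambda=\pm\epsilon/(16+\epsilon)$ gives (3). □

*Remark 1* Put $v=n+\Lambda^2$. For $v^{-1/2}\le|\lambda|\le1$, (8) gives $\mathbb Ee^{\lambda D}\le e^{9v\lambda^2}$. For smaller $|\lambda|$, the symmetry of $D$ and the power series of $\cosh$ give $\mathbb Ee^{\lambda D}\le1+e^9v\lambda^2$. Thus $\log L_n$ is sub-gamma [2] with variance factor $O(n+\Lambda^2)$ and scale factor $1$. Theorem 5 shows that this variance factor has the optimal order on every connected graph. The scale factor is already optimal for independent variables [10, 14].

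For chains, the shift in (3) can be removed, and the inequality takes the form of (1).

**Theorem 2** *Let $X_1,\dots,X_n$ be a first-order Markov chain on $\{0,1\}$, with an arbitrary initial law and arbitrary, possibly time-dependent, transition probabilities. Then $\operatorname{Var}(\log L_n)\le4n$ and, for all $\epsilon>0$,*

$$\mathbb P\big(|\log L_n-\mathbb E\log L_n|\ge n\epsilon\big)\le2\exp\left(-\frac{n\epsilon^2}{2(8+\epsilon)}\right).\tag{9}$$

*Proof* On a path, $N_k=\binom{n+1}{2k}$. This is at most $n^2$ for $k=1$ and at most $n^{2k}/(2k)!$ for $k\ge2$. In both cases $N_k\le(en/(2k))^{2k}$, so (8) holds with $M=\kappa=1$ and $\nu=8$.

Put $\lambda=\epsilon/(8+\epsilon)$ and $z=n\lambda\epsilon/2$, so that the right side of (9) is $2e^{-z}$. There is nothing to prove if $z\le\log2$. Otherwise, each tail is at most

$$\exp\big(\lambda\log2+4n\lambda^2-n\lambda\epsilon\big)\le\exp\big(\lambda z+(1-\lambda)z-2z\big)=e^{-z}.$$

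For the variance, let $C$ range over nonempty intervals and set

$$q_C=\mathbb P(C\text{ is a cluster}\mid X)=\mu_{C^+}(X^C).$$

Clusters are disjoint, so $\sum_C|C|q_C\le n$. For a cluster $C$, we have $\delta_C=\log(q_C/\mu_{C^+}(X))\ge\log q_C$. By Lemma 1,

$$\operatorname{Var}(Y)=\tfrac12\mathbb ED^2=\mathbb E\sum_{\text{clusters }C}\delta_C^2\mathbf 1_{\{\delta_C<0\}}\le\mathbb E\sum_Cq_C\log^2q_C.$$

For $m\ge0$, the maximum of $q\log^2q-2mq$ over $q\in[0,1]$ is $2(1+s)e^{-1-s}$, where $s=\sqrt{1+2m}$. This decreases in $m$, and there are at most $n$ intervals of each size $m\ge1$. Comparing the sum over $m$ with an integral gives

$$\sum_Cq_C\log^2q_C\le2n+n\int_1^\infty2s(1+s)e^{-1-s}\,ds=(2+14e^{-2})n<4n.\qquad\square$$

*Remark 2* The constant $4$ cannot be lowered to $\gamma_0$. Independent pairs with probabilities $(17,1,1,1)/20$ form a Markov chain, and each pair contributes $\frac{51}{400}\log^217>1.02$ to the variance. This exceeds $0.51$ per variable.

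## 3 Optimal variance

We first identify the coefficient of $\log^2N(G)$ in the upper bound, using a fourth-moment argument.

**Theorem 3** *For every connected graph $G$ with $n$ vertices,*

$$\mathcal V(G)\le\tfrac14\log^2N(G)+c_0n.$$

*Proof* Fix a Markov field, and write

$$\sigma^2=\operatorname{Var}(Y),\qquad Q(t)=\sum_jt_j^2,\qquad R(t)=\sum_{i<j}t_i^2t_j^2.$$

Lemma 1 gives $\mathbb E[D^2\mid\mathcal G]=Q$ and $\operatorname{Var}(D^2\mid\mathcal G)=4R$. Hence $\mathbb EQ=2\sigma^2$ and $\mathbb ED^4=\mathbb E(Q^2+4R)$. On the other hand, the independence of $Y$ and $Y'$ gives

$$\mathbb ED^4=2\mathbb EY^4+6\sigma^4=8\sigma^4+\operatorname{Var}(Y^2+Y'^2).$$

In the identity $Y^2+Y'^2=\frac12(Y+Y')^2+\frac12D^2$, the first term on the right is $\mathcal G$-measurable. Thus $\operatorname{Var}(Y^2+Y'^2)\ge\mathbb ER$, and

$$8\sigma^4\le\mathbb E\big[Q(t)\Phi(t)\big],\qquad\text{where }\Phi=Q+3R/Q\text{ and }\Phi(0)=0.\tag{10}$$

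Take $B$ and $a$ from the proof of Theorem 1, with $M=N_1$ and $\kappa=2$, and put $B'=B+\log4$. We claim that

$$\Phi(t)\le B'^2+c_1n.\tag{11}$$

Assume this for the moment. The variable $\xi=(B'-\Lambda)_+$ satisfies $\mathbb Ee^\xi\le5$. With $m=n+\Lambda$ and $\eta=c_1+2\xi+\xi^2$, we have $Q\le\Phi\le\Lambda^2+m\eta$. Substitution in (10) gives

$$8\sigma^2\big(\sigma^2-\tfrac14\Lambda^2\big)\le m\,\mathbb E(Q\eta)\le m\Lambda^2\,\mathbb E\eta+m^2\,\mathbb E\eta^2\le c_2m(\Lambda^2+m).$$

If $\sigma^2>\frac14\Lambda^2+m$, then $8\sigma^2\ge2(\Lambda^2+m)$, and so $\sigma^2-\frac14\Lambda^2\le c_2m/2$. In either case,

$$\sigma^2\le\tfrac14\Lambda^2+O(n+\Lambda).\tag{12}$$

The theorem follows because $\Lambda\le n\log2$.

We now prove (11), assuming $t_1>0$. By (6) with $k=1$, the number $\beta=B'-t_1$ is nonnegative. By (7) and the monotonicity of $a$,

$$t_2+\dots+t_{k+1}\le\beta+2\sum_{j\le k}a_j,\qquad1\le k<n.$$

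Apply Lemma 3 to $(t_2,\dots,t_n)$, and set $b_1=t_1$ and $w_1=0$. This gives $t=b+w$ with $b,w\ge0$, $\sum_{j\ge2}b_j\le\beta$, and $\|w\|_2\le8\sqrt n$. In particular, $\|b\|_1\le B'$ and $\max_jb_j=t_1$. Since $b_ib_j\le Q(b)/2$ for $i\ne j$,

$$\Phi(b)\le Q(b)+\tfrac32\sum_{i<j}b_ib_j=\tfrac14\|b\|_2^2+\tfrac34\|b\|_1^2\le\tfrac14t_1B'+\tfrac34B'^2\le B'^2-\tfrac14\beta^2.$$

As a function of the squared coordinates, $\Phi$ has partial derivatives $1+3(Q-t_j^2)/Q-3R/Q^2\le4$. Therefore

$$\Phi(t)\le\Phi(b)+4\sum_{j\ge2}(2b_jw_j+w_j^2)\le B'^2-\tfrac14\beta^2+8\beta\|w\|_2+4\|w\|_2^2\le B'^2+68\|w\|_2^2.$$

This proves (11). □

A graph is *chordal* if it has no induced cycle of length at least four. These are the graphs of decomposable models [7], and Theorem 3 is sharp on each of them.

**Theorem 4** *If $G$ is connected and chordal, then*

$$\tfrac14\log^2N(G)-\tfrac n2\le\mathcal V(G)\le\tfrac14\log^2N(G)+c_0n.$$

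*If $G$ is a tree, the same bounds hold for $\mathcal V_{\rm Is}(G)$.*

*Proof* Choose a vertex $r$ lying in the largest number $M_r$ of connected sets, and put $p=M_r/N(G)$. The indicator vector of a uniformly random connected set has entropy $\Lambda$, and each of its coordinates has entropy at most $p\log(e/p)$. Hence $\Lambda\le np\log(e/p)$. Since $p\log(e/p)\log(1/p)\le e^{-1}+4e^{-2}<1$,

$$\log^2M_r\ge\Lambda^2-2\Lambda\log(1/p)\ge\Lambda^2-2n.\tag{13}$$

The vertices of a chordal graph can be ordered, starting from any prescribed vertex, so that the earlier neighbors of each vertex form a clique [12]. Take such an order starting at $r$. We claim that a nonempty set $S$ is connected and contains $r$ exactly when each vertex of $S\setminus\{r\}$ has an earlier neighbor in $S$.

If the latter condition holds, moving repeatedly to an earlier neighbor leads to $r$. Conversely, take a shortest path in $S$ from $v\ne r$ to $r$. Its latest vertex cannot be interior, since its two neighbors on the path would then be adjacent. The latest vertex is therefore $v$, which proves the claim.

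For $v\ne r$, let $\psi_v(x)=0$ if $x_v=1$ and all earlier neighbors of $v$ have value $0$. Let $\psi_v(x)=1$ otherwise. The law

$$\mu(x)\propto M_r^{\,1-x_r}\prod_{v\ne r}\psi_v(x)\tag{14}$$

factorizes over cliques. It gives mass $1/2$ to the zero vector and mass $1/(2M_r)$ to the indicator of each connected set containing $r$. Thus $|Y|=\frac12\log M_r$ almost surely, and (13) gives the lower bound.

On a tree, replacing the zero values of the $\psi_v$ by a small positive number produces Ising models that converge to (14). The variance of the log-likelihood is continuous in $\mu$, so the last assertion follows. □

*Remark 3* The law (14) has the two-level form of the extremal laws in [9]. On a star it reduces to the mechanism of [1], in which one spin freezes or releases all the others.

If the zero vector is given mass $\theta\in(0,1)$ instead of $1/2$, then $Y=(1-\theta)\log(\theta M_r/(1-\theta))$ with probability $\theta$. Taking $\theta$ small shows that the coefficient of $\log N(G)$ in (3) cannot be reduced along any sequence of connected chordal graphs with $\Lambda/\sqrt n\to\infty$.

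On a general graph, a suitable spanning tree already gives the correct order.

**Theorem 5** *There are absolute constants $c_3,c_4>0$ such that every connected graph $G$ with $n$ vertices satisfies*

$$c_3\big(n+\log^2N(G)\big)\le\mathcal V_{\rm Is}(G)\le\mathcal V(G)\le c_4\big(n+\log^2N(G)\big).$$

*Proof* The upper bound follows from Theorem 3. Let $N_*$ be the maximum of $N(T)$ over spanning trees $T$ of $G$. We claim that

$$N(G)\le N_*^{23}.\tag{15}$$

An Ising model on $T$ is also one on $G$, so Theorem 4 then gives $\mathcal V_{\rm Is}(G)\ge(\Lambda/46)^2-n/2$. Independent variables give $\mathcal V_{\rm Is}(G)\ge\gamma_0n$. Averaging these bounds with weights $1/3$ and $2/3$ proves the theorem.

To prove (15), we may assume that $n\ge3$. Let $T_0$ be a spanning tree with the largest possible number $\ell$ of leaves. Deleting arbitrary sets of leaves shows that $N_*\ge2^\ell$, and clearly $N_*\ge n+1$. A cycle has at most $n^2+1\le N_*^2$ connected sets, so assume that $G$ is not a cycle. The set $Z$ of vertices whose degree in $G$ differs from $2$ is then nonempty. Each component of $G-Z$ is a path attached to $Z$ by one edge at each end. Call these paths *threads*.

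We first bound $|Z|$ by a standard exchange argument; compare [4]. Suppose that all vertices within $T_0$-distance $2$ of $v$ have degree $2$ in $T_0$, and that $vu$ is an edge of $G$ outside $T_0$. Let $v,x,y$ be the first three vertices on the tree path from $v$ to $u$, and replace $xy$ by $vu$. If $y=u$, this creates one leaf and destroys none. Otherwise it creates two leaves and destroys at most one. Both cases contradict maximality.

Every vertex of $Z$ is therefore within $T_0$-distance $2$ of a vertex of tree degree $d\ne2$. Assign it to a nearest such vertex, which receives at most $1+2d$ assignments. For $d\ge3$ we have $1+2d\le7(d-2)$, and the numbers $d-2$ at these vertices sum to $\ell-2$. Thus

$$|Z|\le3\ell+7(\ell-2)\le10\ell.\tag{16}$$

A thread either contains a leaf of $T_0$ or lies in $T_0$ together with both attaching edges. Threads of the second kind, viewed as edges, form a forest on $Z$. Hence there are at most $11\ell$ threads.

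Define the *core* of a connected set $S$ as the union of $S\cap Z$ and the threads contained in $S$. There are at most $2^{21\ell}\le N_*^{21}$ possible cores. It suffices to show that each belongs to at most $N_*^2$ connected sets.

There are at most $n^2+1\le N_*^2$ connected sets disjoint from $Z$. If $S$ meets $Z$, its core $K$ is connected, because a path in $S$ between core vertices cannot enter a thread that is only partly in $S$. The rest of $S$ consists of initial and final segments of the other threads $P$ adjacent to $K$. For a given $K$, this leaves at most $\prod_P(|P|+1)^2$ choices.

Take a spanning tree of $K$, attach each of these threads by one end, and extend the result to a spanning tree $T$ of $G$. Adding to $K$ an arbitrary initial segment of each attached thread gives a connected set of $T$. Hence $\prod_P(|P|+1)\le N(T)\le N_*$, which proves (15). □

Write $\ell(G)$ for the largest number of leaves in a spanning tree of $G$. This parameter is known to control the VC-dimension of the connected sets [6]. It also decides whether the AEP holds uniformly.

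**Corollary 1** *Let $G_n$ be connected graphs with $n$ vertices. Then $n^{-1}(\log L_n-\mathbb E\log L_n)\to0$ in probability, uniformly over binary Markov fields on $G_n$, if and only if $\ell(G_n)=o(n)$. The same criterion holds for Ising models.*

*Proof* Write $\ell=\ell(G_n)$. The preceding proof gives $N(G_n)\le n^2+1$ for a cycle, and otherwise

$$N(G_n)\le n^2+1+2^{10\ell}\prod_P(|P|+1)^2,$$

where the product is over all threads. Since $\log(1+x)\le\sqrt x$ and $\sum_P\sqrt{|P|}\le\sqrt{11\ell n}$, we get $\Lambda=O(\sqrt{\ell n})$. Theorem 3 and Chebyshev's inequality prove sufficiency.

Conversely, use (14) on a spanning tree with $\ell$ leaves, rooted at an internal vertex. Then $M_r\ge2^\ell$, so $|Y|\ge\frac12\ell\log2$ almost surely. Sufficiently close Ising approximations have $|Y|\ge\frac14\ell\log2$ with probability at least $1/2$. □

## 4 Extensions

The arguments adapt to a finite alphabet $\mathbb Z_q$, $q\ge2$, with Markov fields defined as before. Set

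$$N^{(q)}(G)=\sum_{S\text{ connected}}(q-1)^{|S|},$$

again including the empty set. This is the number of vectors in $\mathbb Z_q^V$ with connected support.

**Theorem 6** *For $\mathbb Z_q$-valued Markov fields on a connected graph $G$, (2) and (3) hold with $N^{(q)}(G)$ in place of $N(G)$, and*

$$\operatorname{Var}(\log L_n)\le\tfrac14\log^2N^{(q)}(G)+O(n\log q).$$

*If $G$ is chordal, the supremum of the variance is $\frac14\log^2N^{(q)}(G)+O(n\log q)$.*

*Proof* In Lemma 1, let $X^S$ and $(X')^S$ be the vectors obtained by exchanging $X$ and $X'$ on $S$. Only the last step of its proof changes. On $E_S$, we have $X^S=X+s$ for one of the $(q-1)^{|S|}$ vectors $s$ with support $S$. Since $\mathbb E[\mu(X+s)/\mu(X)]\le1$ for each fixed $s$, the right side of (4) becomes $(q-1)^{|S|}$.

Redefine $N_k=\sum_{S\in\mathcal S_k}(q-1)^{|S|}$, so that again $\mathbb EW\le1$. Lemma 2 still holds, because passing from $S$ to $S\cup P$ does not decrease the weight. The proofs of Theorem 1 and (12) now apply unchanged, with $\Lambda=\log N^{(q)}(G)\le n\log q$.

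For the lower bound, let $M_r$ count the vectors whose support is connected and contains $r$. Choose $r$ to maximize it, and put $p=M_r/N^{(q)}(G)$. The entropy bound becomes $\Lambda\le np\log(e(q-1)/p)$, so (13) holds with error $O(n\log q)$. Finally, use (14) with each $x_v$ replaced by $\mathbf 1_{\{x_v\ne0\}}$. □

*Remark 4* On a path, $N^{(q)}=1+\sum_{m=1}^n(n-m+1)(q-1)^m$. For $q\ge3$, this lies between $(q-1)^n$ and $4(q-1)^n$. The largest variance over $q$-state Markov chains, with time-dependent transitions allowed, is therefore

$$\tfrac14n^2\log^2(q-1)+O(n\log q).$$

For independent variables, a distribution-free Bernstein inequality holds on every fixed alphabet [14, 15]. For Markov chains, an inequality of the form (9) is possible only with two states.

## 5 Examples

The table gives the largest variance for several binary models. The Reeb–Wolf bound is $\frac14n^2\log^22+O(1)$ in every row.

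| Model | $\log N(G)$ | $\mathcal V(G)$ |
|---|---|---|
| Path or cycle | $2\log n+O(1)$ | $\Theta(n)$ |
| $\ell\ge2$ paths of $m$ vertices, each joined at one end to a center | $\ell\log(m+1)+O(1)$ | $\frac14\ell^2\log^2(m+1)+O(n)$ |
| Markov chain of fixed order $k\ge2$ | $n\log\rho_k+O_k(1)$ | $\frac14n^2\log^2\rho_k+O_k(n)$ |
| Connected graph of minimum degree at least $3$ | $\Theta(n)$ | $\Theta(n^2)$ |
| Complete graph | $n\log2$ | $\frac14n^2\log^22+O(n)$ |

In the second row, $n=\ell m+1$ and $N(G)=(m+1)^\ell+\ell\binom{m+1}2+1$. These trees interpolate between linear and quadratic variance. The fourth row follows from (16), the bound $N(G)\ge2^{\ell(G)}$, and Theorem 5.

In the third row, $\rho_k$ is the positive root of $\rho^k=\rho^{k-1}+\dots+\rho+1$. Chains of order $k$, with time-dependent transitions allowed, are exactly the Markov fields on the chordal graph that joins $i$ and $j$ when $0<|i-j|\le k$. A set is connected in this graph when its consecutive elements differ by at most $k$.

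Let $f_m$ count the compositions of $m$ into parts of size at most $k$, with $f_0=1$. The recurrence $f_m=f_{m-1}+\dots+f_{m-k}$ gives $f_m=\Theta_k(\rho_k^m)$. Since $\rho_k>1$,

$$N(G)=1+\sum_{m=0}^{n-1}(n-m)f_m=\Theta_k(\rho_k^n).$$

In particular, the largest standard deviation of $\log L_n$ over second-order binary chains is

$$\frac n2\log\frac{1+\sqrt5}2+O(1).$$

## 6 Conclusion

For binary Markov fields on a connected graph, distribution-free concentration of the log-likelihood is determined by the number of connected vertex sets. A variance factor of order $n$, as in the independent case, is available exactly when $\log N(G)=O(\sqrt n)$. The AEP holds uniformly exactly when every spanning tree has $o(n)$ leaves.

Two constants remain undetermined. For first-order binary chains, the best constant $\gamma$ in $\operatorname{Var}(\log L_n)\le\gamma n$ lies between $0.51$ and $4$. For graphs that are not chordal, Theorem 5 gives the order of the largest variance but not its leading constant.
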